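# What Low Regret Costs a Crowdsourcing Platform: Tight Effort Bounds for Identical Linear Tullock Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing platform that recommends contests wants high overall effort and low worker regret. Thach, Chan, Parkes and Lakhani attain both goals for identical workers with a greedy framework, GRAF. For heterogeneous workers, they search for good GRAF orderings. We determine how far such a program can go in the worst case.

We consider identical linear Tullock contests, with one contest per worker, at least twice as many workers as contests, and worker values in $[1,R]$ for $R>2$. For integer $R$, the best zero-regret outcome can fall short of the optimal effort by a factor of $R^2/4$, and never by more. We find the exact factor for every real $R>2$ and every regret allowance $\varepsilon<1/9-1/(R+1)^2$. For all $\varepsilon\le 3R/4-2+1/R$, we find it to within an additive $1/4$. Once $\varepsilon\ge 3R/4$, it is at most 2.

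Our lower bounds hold against all recommendation methods. An explicit polynomial-time ordering for GRAF, with specified tie-breaking, attains the matching upper bounds. However, no ordering guarantees a factor below $(R+2)/4$, whatever the regret allowance and however many workers there are per contest.

## 1 Introduction

On a crowdsourcing platform, workers decide for themselves where to compete. The platform benefits when strong workers meet, because close rivals work hard. Strong workers would rather avoid one another. A recommendation therefore has to balance the *overall effort* it produces against *regret*, the utility a worker could gain by ignoring it.

Thach et al. [1] model this as *self-selection in Tullock contests* (SSTC), and ask for algorithms with near-optimal effort and low regret. A small game shows that the two goals can conflict sharply. Take three linear contests and six workers with values
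$$20,\ 20,\ 5,\ 5,\ 5,\ 5,$$
which lie in the range used in the experiments of [1]. Pairing equal workers gives effort 15.

Now require regret below $9/80$. The strong workers must be separated: together each earns at most 5, while either could earn more than 11 elsewhere. A weak worker earns at most $1/5$ beside a strong one, and at least $5/16$ in the third contest. All four weak workers must therefore enter the third contest, and effort falls to $15/4$. This raises our question.

> *For a given regret allowance, how much of the optimal effort can a platform guarantee, and can a greedy ordering achieve that guarantee?*

**Existing Efforts and Their Limits.** The guarantees in [1] concern *special SSTC*. Here production and cost are linear, and each worker enters one contest and values all contests equally. GRAF, run in decreasing order of value, returns a zero-regret outcome [1, Theorem 2]. If all workers are identical and there are at least twice as many workers as contests, every such outcome is optimal [1, Theorem 3]. For heterogeneous workers, [1] studies effort experimentally, using orderings designed by its LLMScore framework. An earlier extended abstract [2] studies the price of anarchy. We know of no previous worst-case analysis of effort against regret in this model, or of the effort guaranteed by the best ordering.

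**Our Approach.** The largest losses occur when strong workers sit alone and exert no effort while weak workers crowd elsewhere. Our algorithm spends its regret allowance on giving lone workers a rival. We show that whenever it leaves a worker alone, a game with only two distinct values forces at least as large a loss as the crowded contests can cause.

**Contributions.** Consider special SSTC with $m$ contests, $n\ge2m$ workers and values in $[1,R]$, where $R>2$.

1. We determine the worst-case loss of effort exactly for $\varepsilon<1/9-1/(R+1)^2$, and to within $1/4$ for $\varepsilon\le 3R/4-2+1/R$ (Theorem 6). For large $R$, the factor starts near $R^2/4$, decays like $R/(4\sqrt\varepsilon)$, and levels off near $R/4$. It drops to at most 2 at $\varepsilon=3R/4$.
2. We show that no ordering takes GRAF below $(R+2)/4$ (Theorem 2). We give an explicit ordering that is optimal, to the accuracy above, throughout the first two ranges (Theorem 4).
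3. We obtain the exact prices of stability and anarchy (Corollary 7), and bound how much a larger workforce helps (Corollary 8).

**Outline.** Section 2 defines the model. Section 3 gives the lower bounds, Section 4 the algorithms, and Section 5 the resulting frontier. Sections 6 and 7 discuss related work and conclude. The supplementary material contains complete proofs.

## 2 Preliminaries

### 2.1 Tullock Contest

Each worker $i$ in a set $S$ has a value $v_i>0$ and chooses an effort $e_i\ge0$. The worker earns $v_ie_i/\sum_{l\in S}e_l-e_i$. A *lone* worker wins with zero effort.

We use the standard equilibrium characterization [5, 6], also stated as Theorem 1 of [1]. For nonempty $S$, the pure equilibrium is unique. Its total effort $T(S)$ is the unique $T\ge0$ with
$$\sum_{i\in S}(1-T/v_i)_+=1. \tag{1}$$
Worker $i$ wins with probability $x_i=(1-T/v_i)_+$, called its *share*. Its utility is
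$$u(v_i,T)=\frac{(v_i-T)_+^2}{v_i}=v_ix_i^2 .$$
We set $T(\emptyset)=0$, write $S+i$ for $S\cup\{i\}$, and call $i$ *active* if $x_i>0$. Equation (1) gives the following facts.

- Adding a worker or raising a value never lowers $T$.
- A new worker $i$ is active in $S+i$ exactly when $v_i>T(S)$. Otherwise $T$ is unchanged.
- If $|S|\ge2$, at least two workers are active.
- Against one rival of value $t$, a worker of value $w$ has share $w/(w+t)$ and utility $w^3/(w+t)^2$.
- A group of $p\ge1$ workers of value $w$ has $T=w(1-1/p)$, and each member earns $w/p^2$.

### 2.2 Self-Selection in Tullock Contests

Throughout, a *game* is a special SSTC game with $m$ contests and $n$ workers whose values lie in $[1,R]$. Unless stated otherwise, $R>2$. An *outcome* $\mathbf a=(S_1,\dots,S_m)$ partitions the workers into possibly empty sets. The *regret* of $i\in S_j$ is
$$\max_k u\big(v_i,T(S_k+i)\big)-u\big(v_i,T(S_j)\big).$$
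An outcome is *$\varepsilon$-stable* if every regret is at most $\varepsilon$. The $0$-stable outcomes are the pure-strategy Nash equilibria (PSNE).

GRAF [1] sorts the workers by a score vector. It places each in a contest that maximizes the worker's utility against those already placed, leaving ties unspecified. As in LLMScore, the score may depend on the entire game.

### 2.3 Platform Objective

The overall effort is $OE(\mathbf a)=\sum_jT(S_j)$, and its maximum is $OPT$. The *ratio* of $\mathbf a$ is $OPT/OE(\mathbf a)$. For an integer $\ell\ge2$ and $\varepsilon\ge0$, define
$$\Phi_\ell(R,\varepsilon)=\sup_{\text{games with }n\ge\ell m}\ \ \min_{\varepsilon\text{-stable }\mathbf a}\ \frac{OPT}{OE(\mathbf a)},\qquad \Phi=\Phi_2 .$$
This is the best guarantee available to any method, with no limit on computation. Our bounds use the quantities
$$K=\frac{(R+1)^2}{4R},\qquad \varepsilon^*=\frac{3R}4-2+\frac1R,\qquad F(p,w)=\frac{p}{4(p-1)}\Big(p+\frac{(p-2)R}{w}\Big).$$
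For $p\ge3$, the function $F$ increases in $p$ and decreases in $w$.

**Definition 1.** A pair $(p,w)$, with $p\ge3$ an integer and $w\in[1,R]$, is *admissible* if
$$\frac{w}{p^2}-\frac{w^3}{(R+w)^2}>\varepsilon .$$
Let $\Psi=\Psi(R,\varepsilon)$ be the supremum of $F(p,w)$ over admissible pairs, or $0$ if there are none.

Admissibility says that a worker of value $w$ prefers a group of $p$ equals to a duel against value $R$, by more than $\varepsilon$. It implies $p<R/w+1$.

## 3 Lower Bounds for SSTC

### 3.1 Limits of Low-Regret Recommendations

We first generalize the example from the introduction.

**Theorem 1.** *Let $(p,w)$ be admissible, and let $\ell$ be an integer with $2\le\ell<p$. There is a game with $n=\ell m$ in which every $\varepsilon$-stable outcome has ratio at least $\frac{R(p-\ell)}{4w(\ell-1)}$. For $\ell=2$, the ratio is at least $F(p,w)$.*

*Proof Sketch.* We use strong workers of value $R$, and just enough weak workers of value $w$ to fill the remaining contests in groups of $p$. Stability separates the strong workers, and admissibility keeps the weak workers away from them. The strong workers then exert no effort. ∎

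### 3.2 Limits of Greedy Orderings

A different ordering can give the strong workers weak rivals. In the next game, no ordering can make them face each other.

**Theorem 2.** *For every integer $\ell\ge2$ and even $m$, there is a game with $n=\ell m$ in which the following outcomes have ratio greater than $(R+2)/4$:*

1. *every output of GRAF, for any score and any tie-breaking;*
2. *every $\varepsilon^*$-stable outcome.*

*For $\ell=2$, these outcomes have ratio at least $K$.*

Moreover, the optimality theorem of [1] fails under arbitrarily slight heterogeneity.

**Proposition 3.** *For every $R>1$, there are games with two contests and arbitrarily many workers in which no PSNE is optimal.*

## 4 PairFirst: A Matching Score for GRAF

### 4.1 Spending the Regret Allowance

Our algorithm modifies the value-ordered greedy algorithm of [1]. It sends a worker to challenge a lone worker whenever doing so costs at most $\varepsilon$.

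> **Algorithm 1: PairFirst**
>
> **Input:** a game with $v_1\ge\dots\ge v_n$, and $\varepsilon\ge0$.
>
> 1. For $j=1,\dots,m$, place worker $j$ in contest $j$ as its *leader*.
> 2. For $i=m+1,\dots,n$:
>    - Let $b_i$ be the highest utility that $i$ can currently obtain by joining a contest.
>    - If some leaders are alone, let $j$ be the largest index among them. If joining contest $j$ gives $i$ at least $b_i-\varepsilon$, place $i$ there as the *partner* of $j$.
>    - If $i$ was not placed, put it in a contest giving utility $b_i$, as a *follower*.

**Theorem 4.** *On a game with $n\ge\ell m$ and $\ell\ge2$, PairFirst returns in polynomial time an $\varepsilon$-stable outcome with ratio at most*
$$K+\max\Big\{\frac14,\ \frac{\Psi-K}{\ell-1}\Big\}.$$
*GRAF returns the same outcome under a score and a tie-breaking rule that are computable in polynomial time.*

*Proof Sketch.* If lone workers remain, we charge their values to contests with at least three workers. Each such contest defines an admissible pair, and its charge per unit of effort is largest when its workers are identical. If no lone worker remains, we bound $OPT$ by Lagrangian duality, with the smallest contest effort as the multiplier. ∎

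### 4.2 Large Regret Allowances

With a large enough allowance, the platform can pair strong workers with each other.

**Theorem 5.** *Every game with $n\ge2m$ has a $(3R/4)$-stable outcome with ratio at most 2, computable in polynomial time.*

For $R\ge6$, Theorem 2 shows that no score gives GRAF this guarantee.

## 5 The Effort–Regret Frontier

**Theorem 6.** *For special SSTC with $n\ge2m$ and values in $[1,R]$, $R>2$, the following hold.*

1. *If $0\le\varepsilon<\frac19-\frac1{(R+1)^2}$, then $\Phi(R,\varepsilon)=\Psi(R,\varepsilon)$.*
2. *If $0\le\varepsilon\le\varepsilon^*$, then $\max\{\Psi,K\}\le\Phi(R,\varepsilon)\le\max\{\Psi,K+\frac14\}$.*
3. *If $\frac13\le\varepsilon\le\varepsilon^*$, then $K\le\Phi(R,\varepsilon)\le K+\frac14$.*
4. *If $\varepsilon\ge 3R/4$, then $\Phi(R,\varepsilon)\le2$.*

PairFirst attains the upper bounds in parts 1–3. Thus no learned score can improve on its worst-case guarantee in part 1, or improve on it by more than $1/4$ in parts 2 and 3.

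The *price of stability* is $\Phi(R,0)$. The *price of anarchy* is defined in the same way, using the worst PSNE of each game.

**Corollary 7.** *For the same games, the price of stability is $F(\lceil R\rceil,1)$ and the price of anarchy is $F(\lfloor R\rfloor+1,1)$. They coincide for noninteger $R$. For integer $R\ge3$, they equal, respectively,*
$$\frac{R^2}{4}\qquad\text{and}\qquad\frac{(R+1)(R^2+1)}{4R}.$$

In particular, the six-worker example is a worst case for the best equilibrium when values lie in $[5,20]$.

The last result gives the shape of the frontier and the effect of a larger workforce.

**Corollary 8.** *Let $\theta=\big(\varepsilon+(R+1)^{-2}\big)^{-1/2}$. For $R>2$, integer $\ell\ge2$ and $0\le\varepsilon\le\varepsilon^*$,*
$$\Big|\Phi_\ell(R,\varepsilon)-\frac{R\,\theta}{4(\ell-1)}\Big|\le\frac{3R}4\qquad\text{and}\qquad\Phi_\ell(R,\varepsilon)>\frac{R+2}4 .$$

## 6 Related Work

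**Self-Selection in Tullock Contests.** The model, GRAF and the question of combining effort with low regret come from [1]. Chan, Parkes and Lakhani [2] study the price of anarchy of SSTC, and some results of [1] first appeared there. We could not consult the full text of [2], so we do not compare its bounds term by term. Corollary 7 is exact, so no valid bound for these games that depends only on $R$ can be smaller.

Bernergård and Wärneryd [3] give conditions under which self-allocation maximizes aggregate effort. Cohen, Rabi and Sela [4] construct equilibria of parallel contests algorithmically. Azmat and Möller [11] study how contestants of different abilities sort across contests.

**Approximate Equilibria and Efficiency.** Trade-offs between stability and efficiency are known for congestion games [9] and network design [10]. We ask the analogous question for effort, using the additive regret of [1].

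**Techniques.** Our regret argument adapts the largest-first argument of [1, Theorem 2], whose load-balancing counterpart appears in Fotakis et al. [7]. Lemma 1 uses a quadratic bound of the kind familiar from proportional allocation [8]. The quantity $K$ is the constant in the Kantorovich inequality.

## 7 Conclusion

In special SSTC with $n\ge2m$, zero regret costs a worst-case factor of about $R^2/4$ in effort. Allowing some regret and choosing GRAF's ordering well reduces this to about $R/4$. A substantial further gain requires both regret close to $3R/4$ and an algorithm other than GRAF.

**Limitations and Future Work.** The lower bounds apply to every model containing special SSTC. The upper bounds do not cover contest-dependent values, nonlinear technologies or multiple selections. Our results concern the worst case, so they do not contradict the experiments of [1] on random games. We leave open the additive gap of $1/4$, and the exact frontier for $\varepsilon>\varepsilon^*$, for $\ell>2$, and for $1<R\le2$.

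## A Supplementary Material

### A.1 Proofs for Section 3

**Proof of Theorem 1.** Take $s=2(p-\ell)$ strong workers of value $R$ and $pb$ weak workers of value $w$, where $b=2(\ell-1)$. Use $m=s+b=2(p-1)$ contests. Then $n=s+pb=\ell m$. Put $\rho=R/w$, so that admissibility gives $\rho>p-1\ge2$. Fix an $\varepsilon$-stable outcome.

*Claim 1. No two strong workers share a contest.* Otherwise each of them earns at most $R/4$. Since $s<m$, some contest has no strong worker. A strong worker who moves there faces total effort below $w$. Its regret therefore exceeds
$$\frac{(R-w)^2}{R}-\frac R4=w\,\frac{(3\rho-2)(\rho-2)}{4\rho}>\frac{w(\rho-2)}2 .$$
This contradicts stability, because admissibility gives
$$\varepsilon<w\Big(\frac19-\frac1{(\rho+1)^2}\Big)=w\,\frac{(\rho-2)(\rho+4)}{9(\rho+1)^2}<\frac{w(\rho-2)}9 .$$

*Claim 2. No weak worker shares a contest with a strong worker.* Such a worker earns at most $w^3/(R+w)^2$. By Claim 1, exactly $b$ contests have no strong worker. They would hold at most $pb-1$ workers, so one would hold at most $p-1$. Moving there earns at least $w/p^2$, a gain of more than $\varepsilon$.

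Thus every strong worker is alone. A contest with $k\ge0$ weak workers has effort at most $w(1-2/p+k/p^2)$. This is clear for $k=0$, and otherwise follows from $1/k+k/p^2\ge2/p$. Summing over the $b$ contests gives
$$OE\le bw(1-1/p).$$
Pairing the strong workers gives $OPT\ge sR/4$, which proves the first bound. For $\ell=2$, we have $b=2$ and can pair the weak workers too. Then $OPT\ge\big((p-2)R+pw\big)/2$, so the ratio is at least $F(p,w)$. ∎

**Proof of Theorem 2.** Let $k=\ell-1$. Take $m$ strong workers of value $R$ and $km$ weak workers of value 1.

One strong worker with $t\ge0$ weak workers produces effort $t/(t+1/R)<1$. The strong worker then earns more than $(R-1)^2/R$. Beside another strong worker it earns at most $R/4$. The difference exceeds $(R-1)^2/R-R/4=\varepsilon^*>0$.

Whenever GRAF places a strong worker, some contest has no strong worker, and GRAF must choose such a contest. Likewise, if two strong workers meet in an outcome, some contest has none, so the outcome is not $\varepsilon^*$-stable. In both cases of the theorem, every contest therefore has exactly one strong worker. Concavity in $t$ gives $OE\le mk/(k+1/R)$.

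Alternatively, pair the strong workers in half of the contests and put $2k$ weak workers in each of the others. This shows that the ratio is at least
$$\Big(\frac R4+\frac12-\frac1{4k}\Big)\Big(1+\frac1{kR}\Big)=\frac{R+2}4+\frac{2k-1}{4k^2R},$$
which equals $K$ when $k=1$. ∎

**Proof of Proposition 3.** Choose an integer $k\ge2$ with $k/(k-1)\le R$. Take two contests, $2k$ strong workers of value $k/(k-1)$, and $N>2(k-1)$ workers of value 1.

By (1), a contest has effort above 1 exactly when it holds more than $k$ strong workers. A strong worker in such a contest gains by moving, since the other contest would then hold at most $k$ strong workers. Every PSNE therefore has $OE\le2$. Separating the two types gives effort $2+\frac1{2(k-1)}-\frac1N>2$. ∎

### A.2 Effort Inequalities

**Lemma 1.** *For every $\lambda\ge0$, we have $OPT\le m\lambda+\frac14\sum_i u(v_i,\lambda)$. In particular, $OPT\le\frac14\sum_iv_i$.*

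*Proof.* In a nonempty contest $S$, the shares sum to 1, and every active worker satisfies $v_i(1-x_i)=T(S)$. Hence
$$T(S)-\lambda=\sum_{i\in S}x_i(v_i-\lambda-v_ix_i)\le\sum_{i\in S}\frac{(v_i-\lambda)_+^2}{4v_i}.$$
The resulting inequality also holds for empty $S$. Sum it over an optimal outcome. ∎

For a contest with $p\ge2$ active workers, we use the following notation. Its effort is $T$. Its active workers have total value $V$ and total utility $U$. The weakest active worker has value $w$ and share $x$. Thus $x\le1/p$ and $T=w(1-x)$.

**Lemma 2.**

1. *If $x\ge1/(R+1)$, which always holds for $p=2$, then $V\le4KT$.*
2. *In all cases, $U\le(4K-3)T$.*
3. *If $p\ge3$ and $x\ge w/(R+w)$, then $V+(p-2)R\le4F(p,w)\,T$.*

*Proof.* All sums range over the active workers.

*Part 1.* Every share lies in $[\frac1{R+1},\frac R{R+1}]$, so $x_i(1-x_i)\ge\frac1{4K}$. Therefore $v_i=T/(1-x_i)\le4KTx_i$. Sum over $i$.

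*Part 2.* We have
$$U=\sum_i(v_i-T)x_i=\sum_iv_ix_i-T=V-(p+1)T.$$
If $x\ge1/(R+1)$, apply part 1. Otherwise, $\sum_iv_ix_i\le R(1-x)+wx$. Dividing by $T=w(1-x)$ gives
$$\frac UT\le\frac Rw+\frac x{1-x}-1\le R+\frac1R-1=4K-3 .$$

*Part 3.* The function $V/T=\sum_i1/(1-x_i)$ is convex on the simplex $\{x_i\ge x,\ \sum_i x_i=1\}$. Evaluating it at a vertex gives
$$\frac VT\le\frac1{(p-1)x}+\frac{p-1}{1-x}.$$
Put $\rho=R/w$, $z=(1-x)/x$ and $C=p-1+(p-2)\rho$. The hypotheses give $p-1\le z\le\rho\le C$. Since $R/T=\rho(1+1/z)$,
$$\frac{V+(p-2)R}{T}\le f(z):=\frac{z+1}{p-1}+C\Big(1+\frac1z\Big).$$
Finally, $f(p-1)=4F(p,w)$ and
$$f(z)-f(p-1)=\frac{z-p+1}{p-1}\Big(1-\frac Cz\Big)\le0 .\qquad∎$$

The next lemma handles outcomes with lone workers.

**Lemma 3.** *Let $n\ge\ell m$, $\ell\ge2$ and $M\ge K$. Suppose that no contest is empty and all workers are active. Suppose also that every contest with $p\ge3$ workers satisfies $x\ge w/(R+w)$ and $F(p,w)\le M$. Then the ratio is at most $K+(M-K)/(\ell-1)$.*

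*Proof.* Let $L$ be the number of lone workers, and let $j$ range over contests with $p_j\ge2$ workers. From $n\ge\ell m$,
$$(\ell-1)L\le\sum_j(p_j-\ell)\le\sum_j(p_j-2).$$
Lemma 2 gives $V_j\le4KT_j$ and $V_j+(p_j-2)R\le4MT_j$ for every such $j$. With $\mu=1/(\ell-1)\le1$, Lemma 1 yields
$$4\,OPT\le LR+\sum_jV_j\le\sum_j\Big[(1-\mu)V_j+\mu\big(V_j+(p_j-2)R\big)\Big]\le4\big[(1-\mu)K+\mu M\big]\,OE .\qquad∎$$

Call an outcome *settled* if all inactive workers have zero regret, and so do all workers in contests with at least three active workers.

**Lemma 4.** *A settled outcome with at least two workers in every contest has ratio at most $K+\frac14$.*

*Proof.* Let $S_0$ be a contest of least effort, and put $\lambda=T(S_0)>0$. An inactive worker has value at most $\lambda$, since otherwise it would earn positive utility in $S_0$. Inactive workers thus contribute nothing to the bound in Lemma 1.

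Fix a contest, let $S$ be its set of active workers, and define the convex function
$$h(t)=t+\frac14\sum_{i\in S}\frac{(v_i-t)^2}{v_i}.$$
By Lemma 1, it suffices to prove $h(\lambda)\le(K+\frac14)T$. Lemma 2 gives
$$h(T)=T+U/4\le(K+\tfrac14)T,$$
so we may assume $\lambda<T$.

*Case 1: $x\ge1/(R+1)$.* Lemma 2 gives $h(0)=V/4\le KT$. Convexity on $[0,T]$ finishes this case.

*Case 2: $x<1/(R+1)$.* Here $p\ge3$, so the weakest active worker $i$ has zero regret. Let $T'=T(S_0+i)$, and let $y$ be its share in $S_0+i$. Since $w>T>\lambda$, we have $y>0$. Zero regret gives $y\le x$ and $T'\ge T$.

Let $B$ be the set of other active workers in $S_0+i$. If $|B|=1$, then $y\ge1/(R+1)$, a contradiction. Hence $|B|\ge2$. Put $\Gamma=\sum_{l\in B}1/v_l$. Applying (1) to $S_0+i$ and to $S_0$ gives
$$T'\Gamma=|B|-1+y,\qquad \lambda\Gamma\ge|B|-1 .$$
Thus $T\le T'\le(1+x)\lambda$, and so $\lambda/T\ge1-x$. Using $\sum_{l\in S}1/v_l=(p-1)/T$ and $x\le 1/p$,
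$$h'(\lambda)=1-\frac12\Big(p-(p-1)\frac\lambda T\Big)\ge1-\frac{1+(p-1)x}{2}\ge0 .$$
Convexity now gives $h(\lambda)\le h(T)$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.** PairFirst solves (1) $O(nm)$ times, and each solution can be found by sorting. It therefore runs in polynomial time.

The lone leader of largest index is a weakest lone leader, and hence a most attractive one to join. A follower therefore never joins a lone leader. So each contest receives a leader, then possibly a partner, and only then followers. Partners are active on arrival. A worker who is active on arrival stays active, because each later entrant is no stronger and either is active itself or leaves the effort unchanged.

*Claim 1. The outcome is $\varepsilon$-stable and settled.* An inactive worker $i$ is a follower with $b_i=0$. Efforts never decrease, so its final regret is zero.

Now fix a contest $j$, and let $i$ be its last active entrant. The effort in $j$ has not changed since $i$ arrived.

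- If $i$ is the leader, it is alone and has zero regret.
- If $i$ is the partner, its regret was at most $\varepsilon$ on arrival, and its alternatives have not improved. Every other contest has a leader of value at least $v_i$, so the leader of $j$ has zero regret.
- If $i$ is a follower, let $S_k'\subseteq S_k$ be the workers in contest $k\ne j$ when $i$ arrived. Worker $i$ chose a best response with positive utility. Every active $l\in S_j$ has $v_l\ge v_i$, so
$$T(S_j)\le T(S'_k+i)\le T(S_k+l).$$
Hence $l$ has zero regret.

Every contest with at least three active workers falls under the last case. This proves the claim.

*Claim 2. The ratio satisfies the stated bound.* If no lone worker remains, apply Lemma 4. Otherwise, some leader was alone throughout Step 2. Then every $b_i$ is positive, and every worker is active.

In a contest with $p\ge3$ workers, the last entrant is a follower of least value $w$. It was not made a partner, although a lone leader of value at most $R$ was available. Therefore
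$$\frac w{p^2}\ge wx^2>\varepsilon+\frac{w^3}{(R+w)^2}.$$
So $(p,w)$ is admissible and $x>w/(R+w)$. Apply Lemma 3 with $M=\max\{K,\Psi\}$.

*Claim 3. GRAF can reproduce the outcome.* Choose scores that order the workers in three phases:

1. the partners and the leaders without partners;
2. the remaining leaders, by increasing index;
3. the followers, by increasing index.

Break ties in favor of the contest chosen by PairFirst. We check that this contest is always a best response.

In phase 1, each worker enters an empty contest and earns its full value.

For phase 2, note that PairFirst gave partners to leaders $m,m-1,\dots$ in that order. When leader $j$ arrives, its own contest holds only its partner. Every other contest holds a leader or the partner of some leader $j'>j$. Either is at least as strong as the partner of $j$, so contest $j$ is a best response.

In phase 3, a follower finds the same workers in its own contest as it did under PairFirst. In every other contest it finds a superset. Its choice remains a best response. ∎

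**Proof of Theorem 5.** Sort the workers by decreasing value, and put workers $2j-1$ and $2j$ in contest $j$. Add the rest in order, each by a best response.

The arguments for inactive workers and followers in Claim 1 above apply unchanged, so the outcome is settled. An active worker of value $v$ with exactly one active rival has regret at most $v-v^3/(R+v)^2$. The derivative of this expression is $1-v^2(3R+v)/(R+v)^3>0$. It is therefore at most its value at $v=R$, which is $3R/4$.

Contest $j$ has effort at least $v_{2j}/2$. In any outcome, a contest with two or more workers has effort below its second-highest value. The $j$-th largest of these second-highest values is at most $v_{2j}$. Hence $OPT\le\sum_{j\le m}v_{2j}\le2\,OE$. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 6.** For every $\varepsilon\ge0$, Theorems 1 and 4 give
$$\Psi\le\Phi\le\max\{\Psi,K+\tfrac14\}.$$

In part 1, the pair $(3,1)$ is admissible. The two bounds then coincide, because
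$$\Psi\ge F(3,1)=\frac{3(R+3)}8\ge\frac{R+3}4+\frac1{4R}=K+\frac14 .$$

Part 2 follows by adding the lower bound of Theorem 2.

For part 3, every admissible pair has $p<R/w+1$, so
$$F(p,w)<\frac{pR}{4w}+\frac{p}{4(p-1)}\le\frac{pR}{4w}+\frac38. \tag{2}$$
If $\varepsilon\ge1/3$, admissibility gives $w>p^2/3\ge p$. Hence $\Psi\le R/4+3/8<K$, and part 2 applies.

Part 4 is Theorem 5. ∎

**Proof of Corollary 7.** At $\varepsilon=0$, a pair is admissible exactly when $p<R/w+1$. By the monotonicity of $F$, we have $\Psi(R,0)=F(\lceil R\rceil,1)$. Theorem 6 gives the price of stability.

Now put $q=\lfloor R\rfloor+1\ge3$, and take any PSNE. No contest is empty, since a worker with a rival would move there. If no worker is alone, Lemma 4 bounds the ratio by $K+\frac14\le F(q,1)$.

Otherwise, any other worker of value $v$ could obtain share at least $v/(R+v)$ by joining a lone worker. It must already have at least that share. All workers are therefore active, and each contest with $p\ge3$ satisfies $x\ge w/(R+w)$ and $p\le1/x\le R+1$. Lemma 3, with $\ell=2$ and $M=F(q,1)$, bounds the ratio by $F(q,1)$.

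For tightness, take $2(q-2)$ lone workers of value $R$ and two groups of $q$ workers of value 1, in $2(q-1)$ contests. This is a PSNE, because $1/q^2\ge1/(R+1)^2$ and $1/q^2>1/(q+1)^2$. Pairing equal workers produces $F(q,1)$ times as much effort. The formulas for integer $R$ follow by substitution. ∎

**Proof of Corollary 8.** The second inequality follows from Theorem 2.

For the upper estimate, every admissible pair satisfies
$$\frac1{p^2}>\frac\varepsilon w+\frac{w^2}{(R+w)^2}\ge\frac1{w\theta^2}.$$
Thus $p/w\le\theta$, and (2) gives $\Psi\le R\theta/4+3/8$. Since $K\ge1$ and $K+\frac14\le\frac{3R}4$ for $R>2$, Theorem 4 gives
$$\Phi_\ell\le\frac{R\theta}{4(\ell-1)}+\frac{3R}4 .$$

For the lower estimate, note that $(\ell+1)/(\ell-1)\le3$. The estimate is therefore trivial if $\theta\le\ell+1$. Otherwise, $p=\lceil\theta\rceil-1$ satisfies $\ell<p<\theta$, so $(p,1)$ is admissible. Theorem 1 gives
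$$\Phi_\ell\ge\frac{R(\theta-1-\ell)}{4(\ell-1)}\ge\frac{R\theta}{4(\ell-1)}-\frac{3R}4 .\qquad∎$$
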